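# UMBRELLA DISTRIBUTIONS FOR GENERAL ISING FERROMAGNETS

Claude

*Autonomous unpublished manuscript*

Madras and Piccioni proved that, for the mean field Ising model on $N$ sites, one single spin flip chain estimates expectations at all temperatures with asymptotic variance at most $(N+1)^3$ times that of independent sampling. We prove a bound $N^c$ of the same kind for every Ising model with nonnegative couplings and nonnegative external fields, on any graph. The exponent $c$ is absolute but large. The sampling distribution is not the one that is uniform over energy levels. It is produced, with high probability, by a randomized polynomial time algorithm, and its unnormalized weights can be evaluated in polynomial time. For the mean field model we also find the sharp bounds. The worst-case factor for the original sampler is asymptotic to $N^2\log N$, and the best factor attainable by a reversible single spin flip sampler is asymptotic to $N^2$.

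*Key words and phrases.* Markov chain Monte Carlo, importance sampling, umbrella sampling, Metropolis algorithm, spectral gap, Ising model, random cluster model.

**1. Introduction.** A simulation of a spin system is usually meant to produce expectations under the Gibbs distributions $\mu_\beta$ for many inverse temperatures $\beta$. The simplest simulations flip one spin at a time, and for large $\beta$ they can be exponentially slow. Umbrella sampling [Torrie and Valleau (1977)] addresses both matters. One runs a Markov chain $X_1,X_2,\dots$ with an artificial stationary distribution $\nu$, and estimates the expectation $\mu_\beta(f)$ by

$$\frac{\sum_{i\le n} f(X_i)\,\mu_\beta(X_i)/\nu(X_i)}{\sum_{i\le n}\mu_\beta(X_i)/\nu(X_i)}. \tag{1.1}$$

The method is efficient when three requirements are met together:

(i) the ratios $\mu_\beta/\nu$ are not too large;

(ii) the single spin flip chain for $\nu$ mixes rapidly; and

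(iii) $\nu(x)$ can be evaluated quickly, up to a common factor.

Madras and Piccioni (1999, Theorem 3.1) verified these requirements for the mean field Ising model, with $\nu$ uniform over the values of the total spin. They showed that the asymptotic variance of (1.1) is at most $(N+1)^3$ times the variance of $f$, for all $\beta$ and all $f$. They left open the problem of proving similar results for more realistic models.

Rigorous work on related methods has often relied on mean field structure. See Madras and Zheng (2003), Bhatnagar and Randall (2004), Bassetti and Leisen (2007) and Woodard, Schmidler and Huber (2009), and, for interactions of approximately low rank, Koehler, Lee and Risteski (2022). He, Jiang, Lei, Wang and Zhang (2026) analyze annealing for mean field models and certain bipartite ones. On lattices and random regular graphs there are strong results for the ordinary single spin dynamics, once a phase has been selected by the initial state or the boundary condition [Gheissari and Sinclair (2021), Galanis and Štefankovič (2026), Ganguly and Gheissari (2026)].

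General ferromagnets can be sampled in polynomial time [Jerrum and Sinclair (1993), Randall and Wilson (1999), Guo and Jerrum (2018), Feng, Guo and Wang (2023), Feng, Guo and Zhang (2026)]. Those algorithms work with sets of edges or flip whole clusters, and they do not supply a distribution on spin configurations satisfying (i)–(iii). Requirement (iii) is the obstacle. Without it one could build $\nu$ from the marginals of $\mu_\beta$, in the manner of Sinclair and Jerrum (1989). But these marginals are partition functions with fields of both signs, whose approximation is believed to be intractable in general [Goldberg and Jerrum (2007)].

Our main result, Theorem 5.1, is that (i)–(iii) can be met for every Ising model with nonnegative couplings and nonnegative fields. One distribution $\nu$, found by a randomized algorithm, serves all temperatures, and the variance factor is at most $N^c$ with $c$ absolute. This covers boxes and tori in every dimension, including their critical points, as well as disordered ferromagnets and dense graphs. We know of no earlier result of this generality.

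The theorem has two limitations. Our $\nu$ is much more elaborate than a flat histogram, and we prove nothing about flat histograms outside the mean field case. Also, $c$ is large, so the method is not offered as a faster alternative to the samplers just cited.

Section 2 contains two general facts about importance sampling. In Section 3 we use the first to sharpen the mean field theorem. For the sampler of Madras and Piccioni, the factor $(N+1)^3$ is replaced by one that is asymptotic to $N^2\log N$ and exact up to an additive $O(N)$. A different choice of the spin to be flipped gives $N(N+1)$, and no reversible single spin flip sampler does better than $(N-1)^2$.

Section 4 prepares for the general case. We show there that, when the temperature may vary, it suffices to flip clusters of $O(N/\log N)$ sites. A cluster of this size can be described by a small fraction of $N$ bits. In Section 5 we show that in every ferromagnet a fixed fraction of the spins can be cleared to hold such a description, without losing the ability to compute probabilities. The cluster can then be flipped one spin at a time, and $\nu$ is a mixture of the laws of the intermediate configurations. An estimate for the random cluster model is proved in the Appendix.

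**2. Importance sampling on finite spaces.** Let $\nu$ be a positive probability distribution on a finite set, and let $P$ be an irreducible transition matrix that is reversible with respect to $\nu$. Write $\Delta$ for its spectral gap and

$$\mathcal E(g)=\tfrac12\sum_{x,y}\nu(x)P(x,y)\big(g(x)-g(y)\big)^2$$

for its Dirichlet form. For a target distribution $\mu$, let $\sigma^2_\mu(f)$ be the variance of $f$, and let $s^\nu_\mu(f)$ be the asymptotic variance of the ratio estimator (1.1). This is the asymptotic variance, along the chain, of the function $u=(f-\mu(f))\mu/\nu$. Proposition 2.1 of Madras and Piccioni (1999) states that

$$s^\nu_\mu(f)\le \frac{2A}{\Delta}\,\sigma_\mu^2(f)\qquad\text{whenever }\mu\le A\nu. \tag{2.1}$$

For sharp results we need an identity in place of (2.1). It is a form of the usual variational formula for asymptotic variances [see Kipnis and Varadhan (1986)].

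PROPOSITION 2.1. *With the supremum taken over nonconstant $g$,*

$$s^\nu_\mu(f)=2\sup_g\frac{\operatorname{Cov}_\mu(f,g)^2}{\mathcal E(g)}-\sum_x\big(f(x)-\mu(f)\big)^2\frac{\mu(x)^2}{\nu(x)}. \tag{2.2}$$

*In particular, if $\sigma^2_\mu(g)\le C\,\mathcal E(g)$ for every $g$, then $s^\nu_\mu(f)\le 2C\sigma_\mu^2(f)$ for every $f$.*

PROOF. Since $\nu(u)=0$, the asymptotic variance of $u$ is $2\langle u,(I-P)^{-1}u\rangle_\nu-\langle u,u\rangle_\nu$. The Cauchy–Schwarz inequality for the form $\mathcal E$ gives $\langle u,(I-P)^{-1}u\rangle_\nu=\sup_g\langle u,g\rangle_\nu^2/\mathcal E(g)$. Also $\langle u,g\rangle_\nu=\operatorname{Cov}_\mu(f,g)$, which proves (2.2). The last assertion follows from $\operatorname{Cov}_\mu(f,g)^2\le\sigma^2_\mu(f)\sigma^2_\mu(g)$. □

From now on the state space is $\Omega_N=\{-1,+1\}^N$, and $\lambda$ is the uniform distribution on it. The *Metropolis chain* for $\nu$ proposes to flip a uniformly chosen spin, and accepts a move from $x$ to $y$ with probability $\min\{1,\nu(y)/\nu(x)\}$. For a positive function $w$, put

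$$\mathcal W(g)=\sum_{x\sim y}\min\{w(x),w(y)\}\,|g(x)-g(y)|,$$

where the sum runs over unordered pairs that differ in one spin.

PROPOSITION 2.2. *Suppose that*

$$\sum_x w(x)\,|g(x)-\lambda(g)|\le\Gamma\,\mathcal W(g)\qquad\text{for every }g. \tag{2.3}$$

*If $w/2\le\tilde w\le2w$ and $\nu$ is proportional to $\tilde w$, then the Metropolis chain for $\nu$ has $\Delta\ge(32N^2\Gamma^2)^{-1}$.*

PROOF. Let $g$ be the indicator of a set $S$ with $\nu(S)\le1/2$. Since $\tilde w(S)\le\tilde w(S^c)$,

$$\tilde w(S)\le(1-\lambda(S))\,\tilde w(S)+\lambda(S)\,\tilde w(S^c)\le2\Gamma\,\mathcal W(g)\le4\Gamma\sum_{x\in S,\ y\notin S,\ x\sim y}\min\{\tilde w(x),\tilde w(y)\}.$$

Thus the conductance is at least $(4N\Gamma)^{-1}$. The gap of a reversible chain is at least half the square of its conductance [Sinclair and Jerrum (1989)]. □

**3. Example 1. The mean field model.** In this section $N$ is even, $S_N(x)=\sum_i x_i$, and $\mu_\beta(x)$ is proportional to $\exp(\beta S_N(x)^2/2N)$. We measure the cost of a sampler by

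$$\mathcal V(\nu,P)=\sup_{\beta\ge0}\ \sup_{f\text{ nonconstant}}\ \frac{s^\nu_{\mu_\beta}(f)}{\sigma^2_{\mu_\beta}(f)}.$$

Call the set of configurations with $k$ positive spins *level $k$*. Suppose that $P$ changes at most one spin at a time. Let $c_k$ be the stationary probability of a step from level $k-1$ to level $k$, and put

$$\rho=\sum_{k=1}^N\frac1{c_k}.$$

We bound $\mathcal V$ on both sides in terms of this resistance.

For the upper bound, assume that $\nu$ and $P$ are invariant under permutations of the sites. Let $Y_0,\dots,Y_N$ lead from the all-minus state $\ominus$ to the all-plus state $\oplus$ by flipping the spins in a uniformly random order. Then $Y_k$ is uniform on level $k$, and $(Y_{k-1},Y_k)$ is uniform among the neighboring pairs between its two levels. With $d_k=g(Y_k)-g(Y_{k-1})$, we therefore have $\mathcal E(g)=\sum_kc_k\,\mathbb E d_k^2$. For each $i$,

$$\Big(g(Y_i)-\frac{g(\ominus)+g(\oplus)}2\Big)^2=\frac14\Big(\sum_{k\le i}d_k-\sum_{k>i}d_k\Big)^2\le\frac\rho4\sum_kc_kd_k^2.$$

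Every permutation invariant distribution $\mu$ is a mixture of the laws of the $Y_i$. Hence $\sigma^2_\mu(g)\le\rho\,\mathcal E(g)/4$, and Proposition 2.1 gives

$$s^\nu_\mu(f)\le\frac\rho2\,\sigma^2_\mu(f). \tag{3.1}$$

The lower bound needs no symmetry. In (2.2) take $f=S_N/N$, and let $g$ equal $\sum_{i\le k}1/c_i$ on level $k$, so that $\mathcal E(g)=\rho$. As $\beta\to\infty$, the distribution $\mu_\beta$ tends to the uniform distribution on $\{\ominus,\oplus\}$. Thus $\sigma^2_{\mu_\beta}(f)\to1$ and $\operatorname{Cov}_{\mu_\beta}(f,g)\to\rho/2$, and so

$$\mathcal V(\nu,P)\ge\frac\rho2-\frac1{4\nu(\ominus)}-\frac1{4\nu(\oplus)}. \tag{3.2}$$

Let $\nu_N$ be the distribution of Madras and Piccioni, which spreads mass $1/(N+1)$ uniformly over each level. Besides the Metropolis and heat bath chains we consider the *up-down chain*. It chooses a sign by a fair coin and flips a uniformly chosen spin of that sign, doing nothing if there is none. It is reversible for $\nu_N$ because $k\binom Nk=(N-k+1)\binom N{k-1}$. Write $h_n=1+\frac12+\dots+\frac1n$.

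THEOREM 3.1. *Consider the mean field Ising model on an even number $N$ of sites.*

(i) *For the Metropolis chain with stationary distribution $\nu_N$,*

$$N(N+1)h_{N/2}-\tfrac12(N+1)\le\mathcal V\le N(N+1)h_{N/2}.$$

*For the heat bath chain the same holds with $h_N$ in place of $h_{N/2}$.*

(ii) *For the up-down chain, $\mathcal V\le N(N+1)$.*

(iii) *For every positive $\nu$ and every irreducible $\nu$-reversible chain that changes at most one spin at a time, $\mathcal V\ge(N-1)^2$.*

PROOF. For the Metropolis, heat bath and up-down chains, $c_k$ equals respectively

$$\frac{\min\{k,N+1-k\}}{N(N+1)},\qquad\frac{k(N+1-k)}{N(N+1)^2},\qquad\frac1{2(N+1)}.$$

The corresponding values of $\rho/2$ are $N(N+1)h_{N/2}$, $N(N+1)h_N$ and $N(N+1)$. Now (i) and (ii) follow from (3.1) and (3.2).

For (iii), note that $c_1\le\nu(\ominus)$, $c_N\le\nu(\oplus)$ and $\sum_kc_k\le1/2$. By (3.2) and the Cauchy–Schwarz inequality,

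$$\mathcal V\ge\frac1{4c_1}+\frac1{4c_N}+\sum_{k=2}^{N-1}\frac1{2c_k}\ge2\Big(1+\frac{N-2}{\sqrt2}\Big)^2\ge(N-1)^2.\qquad\square$$

REMARK. By (3.1), the upper bounds hold for every permutation invariant target. Part (i) is consistent with the finding of Wu et al. (2005) that mean field flat histogram chains cross the energy range in time $N^2$, up to logarithmic corrections.

**4. Tempering and small clusters.** We turn to general ferromagnets. Let $V=\{1,\dots,N\}$ with $N\ge3$. External fields are represented by an extra site $0$ whose spin is fixed at $x_0=+1$. Let $E$ be a nonempty set of edges on $V\cup\{0\}$, and note that $m=|E|\le2N^2/3$. For a vector $K=(K_e)_{e\in E}$ of nonnegative couplings, define

$$H_K(x)=\sum_{e=\{u,v\}\in E}K_e\,\mathbf 1\{x_u\ne x_v\},\qquad \mu_K(x)=\frac{e^{-H_K(x)}}{Z_K}.$$

The all-plus state shows that $Z_K\ge1$. An *Ising ferromagnet* is specified by couplings $J_e>0$, $e\in E$, and its Gibbs distributions are $\mu_\beta=\mu_{\beta J}$ for $\beta\ge0$.

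We first replace this family by a finite one. Put $\gamma=1+N^{-2}$ and

$$K_e(\beta)=\min\big\{N,\ \max\{N^{-2},\beta J_e\}\big\}.$$

Let $K^1\le\dots\le K^D$ be the distinct vectors among $K(\gamma^i)$, $i\in\mathbb Z$. As $i$ increases, each coordinate changes at most $6N^2\log N+2$ times, so $D\le N^6$. Moreover $K^1_e=N^{-2}$ for all $e$, and $K^{j+1}\le\gamma K^j$. We write $\mu^j$ and $Z^j$ for $\mu_{K^j}$ and $Z_{K^j}$.

If $K\le K'\le\gamma K$, then Hölder's inequality gives

$$Z_K\le Z_{\gamma K}^{1/\gamma}\,2^{N(1-1/\gamma)}\le2^{1/N}Z_{K'}, \tag{4.1}$$

and so $\mu_{K'}\le2\mu_K$. Lowering the couplings above $N$ to $N$ increases the partition function by at most $2^Ne^{-N}\le1$, so it reduces no probability by more than a factor of 2. Raising the couplings below $N^{-2}$ to $N^{-2}$ increases each energy by at most 1, so it reduces no probability by more than a factor of 3. Consequently

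$$\mu^1\le3\lambda,\qquad\text{and each }\beta\ge0\text{ has an index }j\text{ with }\mu_\beta\le12\mu^j. \tag{4.2}$$

Next we recall the coupling of Edwards and Sokal (1988). With $p_e=1-\exp(-K^j_e)$, define a distribution on pairs $\sigma\in\Omega_N$, $\omega\subset E$ by

$$\mathbb P_j(\sigma,\omega)=\frac1{Z^j}\prod_{e=\{u,v\}\in\omega}p_e\mathbf 1\{\sigma_u=\sigma_v\}\prod_{e\notin\omega}(1-p_e). \tag{4.3}$$

The edges of $\omega$ are *open*, and the components of $(V\cup\{0\},\omega)$ are *clusters*. The law of $\sigma$ is $\mu^j$. The law of $\omega$ is the random cluster distribution $\phi_j$, proportional to $2^{k(\omega)}\prod_{e\in\omega}p_e/(1-p_e)$, where $k(\omega)$ counts the clusters. The conditional law $\pi_\omega$ of $\sigma$ gives the sign $+$ to the cluster of $0$ and independent fair signs to the other clusters.

Fix an integer $q\ge0$. Call a cluster *small* if it avoids $0$ and has at most $q$ sites, and *large* otherwise. Let $\sigma^{(v)}$ be obtained from $\sigma$ by flipping the cluster of $v$ if that cluster is small, and let $\sigma^{(v)}=\sigma$ otherwise. The map $(\sigma,\omega)\mapsto(\sigma^{(v)},\omega)$ preserves $\mathbb P_j$. Put

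$$B=2^{N/(q+1)}.$$

The idea of the next proposition is to heat the system in such a way that clusters only split. Large pieces may then keep the signs that they inherit, and this distorts probabilities by at most the factor $B$. It resembles the condition of Woodard, Schmidler and Huber (2009) that a mode should not lose much mass on heating. The required one-way motion is expressed by Lemma A.2 of the Appendix. That lemma says that, for every increasing function $r$ of $\omega$ with values in $[0,3]$ and every function $\Psi$,

$$\operatorname{Cov}_{\phi_j}(\Psi,r)\le48m^2N\sum_{e\in E}\mathbb E_j\big(\Psi(\omega\cup e)-\Psi(\omega)\big)_+. \tag{4.4}$$

PROPOSITION 4.1. *For every function $\psi\ge0$ on $\Omega_N$ and every $i\le D$,*

$$\mu^i(\psi)\le3B\,\lambda(\psi)+96N^6B\sum_{j=1}^D\sum_{v\in V}\mathbb E_j\big|\psi(\sigma)-\psi(\sigma^{(v)})\big|. \tag{4.5}$$

PROOF. Let $\tau$ range over the assignments of signs to the large clusters of $\omega$ that give $+$ to the cluster of $0$. Let $\pi_\omega^\tau$ be $\pi_\omega$ conditioned on these signs. There are at most $B$ assignments, all equally likely, so $\pi^\tau_\omega\le B\pi_\omega$. Define $\Psi(\omega)=\max_\tau\pi_\omega^\tau(\psi)$. This function does not depend on $j$, and

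$$\mu^j(\psi)\le\phi_j(\Psi)\le B\mu^j(\psi). \tag{4.6}$$

Fix $\omega$ and write $\delta_v(\sigma)=|\psi(\sigma)-\psi(\sigma^{(v)})|$, with clusters taken in $\omega$. Note that $\delta_0=0$. We claim that for $e=\{u,v\}$,

$$\Psi(\omega\cup e)-\Psi(\omega)\le2B\,\pi_\omega(\delta_u+\delta_v). \tag{4.7}$$

The left side vanishes if $u$ and $v$ are connected in $\omega$, so suppose that they are not. Draw $\sigma$ from a law $\pi^\tau_{\omega\cup e}$ that attains $\Psi(\omega\cup e)$. Using two fair coins, let $\sigma'$ be $\sigma$ or $\sigma^{(u)}$, and then let $\sigma''$ be $\sigma'$ or $(\sigma')^{(v)}$.

Each large cluster of $\omega$ lies in a large cluster of $\omega\cup e$, and so inherits a sign from $\tau$. Call the inherited assignment $\tau'$. In $\sigma''$ the small clusters of $\omega$ have independent fair signs, so $\sigma''$ has law $\pi_\omega^{\tau'}$. Each coin leaves the configuration alone with probability at least $1/2$. Hence the laws of $\sigma$ and $\sigma'$ are at most $4\pi_\omega^{\tau'}\le4B\pi_\omega$. Therefore

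$$\Psi(\omega\cup e)-\Psi(\omega)\le\mathbb E\big[\psi(\sigma)-\psi(\sigma'')\big]\le\tfrac12\mathbb E\,\delta_u(\sigma)+\tfrac12\mathbb E\,\delta_v(\sigma')\le2B\,\pi_\omega(\delta_u+\delta_v),$$

which is (4.7).

Now let $r=\phi_{j+1}/\phi_j$. If $p_e'$ denotes the parameter belonging to $K^{j+1}$, then

$$r(\omega)=\frac{Z^j}{Z^{j+1}}\prod_{e\in\omega}\frac{p'_e}{p_e}\prod_{e\notin\omega}\frac{1-p_e'}{1-p_e}.$$

By concavity, $1\le p'_e/p_e\le\gamma$. So $r$ is increasing, and (4.1) gives $r\le2^{1/N}\gamma^m\le3$. Each site meets at most $N$ edges, so (4.4) and (4.7) yield

$$\phi_{j+1}(\Psi)-\phi_j(\Psi)=\operatorname{Cov}_{\phi_j}(\Psi,r)\le96m^2N^2B\sum_{v\in V}\mathbb E_j\,\delta_v.$$

Sum over $j<i$, and use (4.6) together with $\mu^1\le3\lambda$. □

**5. Example 2. The general ferromagnet.** We now carry out the cluster flips in (4.5) one spin at a time, passing only through configurations whose probabilities can be computed. The couplings $J_e$ are taken to be rational, and "polynomial time" refers to $N$ and the length of the input. We use three known algorithmic facts.

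(F1) There is an absolute constant $\delta>0$ with the following property. For every $n$ one can construct in polynomial time a linear code in $\mathbb F_2^n$ of dimension at least $\delta n$ and minimum distance greater than $2\delta n$. Given a word, one can find in polynomial time the codeword within distance $\delta n$ of it, if there is one. [This follows from Justesen (1972), on padding with zeros to reach all lengths and using the whole space for bounded $n$.]

(F2) The partition function of a zero field ferromagnet has a fully polynomial randomized approximation scheme [Jerrum and Sinclair (1993)]. This applies to $Z^j$, since releasing the spin $x_0$ doubles it.

(F3) There is also such a scheme for Ising models with arbitrary real fields in which the nonnegative couplings $K_{uv}$ at each site sum to at most 1. Indeed, the Dobrushin coefficient is then at most $1/2$, also after some spins are fixed. So the heat bath chain mixes rapidly [Bubley and Dyer (1997)], and the usual reduction of counting to sampling applies [Jerrum, Valiant and Vazirani (1986)].

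Identify $\Omega_N$ with $\mathbb F_2^V$ by sending $+1$ to $0$ and $-1$ to $1$. For $U\subset V$, regard $\mathbb F_2^U$ as a subspace. The following lemma finds spins that can be cleared. Weakly coupled spins can be summed out. Strongly coupled spins are nearly determined by their neighbors and can be compressed, for which we use the coset method of Wyner (1974).

LEMMA 5.1. *There is an absolute constant $\varepsilon>0$ with the following property. For each $j$ one can find in polynomial time a set $U\subset V$, a subspace $\mathcal C\subset\mathbb F_2^U$ of dimension at least $\varepsilon N$, and a polynomial time membership test for a set $G_j\subset\Omega_N$ of "good" configurations, such that*

$$\mu^j(x)\le4^{-N}\qquad\text{for }x\notin G_j \tag{5.1}$$

*and one of the following holds.*

(a) *$\mathcal C=\mathbb F_2^U$, $G_j=\Omega_N$, and $\sum_{u\in U}K^j_{uv}\le1$ for every $v\in U$.*

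(b) *Each coset $x+\mathcal C$ contains at most one good configuration, which can be found in polynomial time.*

PROOF. Write $K=K^j$, with $K_{uv}=0$ for nonedges, and put $\kappa=\lceil128/\delta\rceil$. Call $v\in V$ *light* if $\sum_{u\in V}K_{uv}\le\kappa$.

Suppose first that there are $n\ge N/2$ light sites. Place them one at a time in $2\kappa$ classes, each time choosing the class to which the new site has the least total coupling. The total coupling inside classes is then at most $(2\kappa)^{-1}\kappa n/2=n/4$. So at most $n/2$ sites have coupling greater than 1 to their own class. Discard these sites, and let $U$ be the largest remaining class. Then $|U|\ge N/(8\kappa)$ and (a) holds.

Otherwise more than $N/2$ sites are not light. After reversing the order of $V$ if necessary, at least $N/4$ sites have coupling at least $\kappa/2$ to their predecessors. Color all of $V$ in order with two colors, so that at least half of each site's coupling to its predecessors goes to the opposite color. At least $N/8$ of the sites just singled out share a color. Let $U$ consist of these. Each $v\in U$ has coupling at least $\kappa/4$ to the sites outside $U$.

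For $v\in U$, let $\hat x_v$ be the majority of the spins outside $U$, including $x_0$, weighted by $K_{uv}$. Break ties in favor of $+1$. Call $x$ good if $x_v\ne\hat x_v$ for at most $\delta|U|$ sites $v\in U$. Each such disagreement contributes at least $\kappa/8$ to $H_K(x)$, and different sites contribute through different edges. So a configuration that is not good has $H_K(x)\ge\delta\kappa N/64\ge2N$, which gives (5.1).

Let $\mathcal C$ be the code of (F1) on $U$. All members of $x+\mathcal C$ have the same $\hat x$. Thus $x+c$ is good exactly when $c$ is within distance $\delta|U|$ of $x|_U+\hat x$, and (b) follows. We may take $\varepsilon=\min\{1/(8\kappa),\delta/8\}$. □

We now fix the threshold of Section 4 by setting

$$b=\lceil\log_2(N+2)\rceil,\qquad q=\Big\lfloor\frac{\varepsilon N}{2b}\Big\rfloor,\qquad\text{so that}\quad B\le(2N+4)^{2/\varepsilon}. \tag{5.2}$$

Fix $j\le D$ and $v\in V$, and take $U$ and $\mathcal C$ from Lemma 5.1. By Gaussian elimination, choose $R\subset U$ such that restriction to $R$ maps $\mathcal C$ bijectively onto $\mathbb F_2^R$. Then $|R|\ge\varepsilon N$. Let $c(x)$ be the element of $\mathcal C$ that agrees with $x$ on $R$, and put

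$$\Pi x=x+c(x).$$

The map $\Pi$ is linear, $\Pi x$ vanishes on $R$, and knowing $\Pi x$ is the same as knowing the coset $x+\mathcal C$.

Given $\omega$, explore the cluster $C$ of $v$ by breadth first search. When a site is processed, list in increasing order the undiscovered sites joined to it by open edges, and then write a stop symbol. Encode each site and each stop symbol by a word of $b$ bits. This gives $2|C|-1$ words, which we follow by zeros. The first $|R|$ bits form the *record* $T\in\mathbb F_2^R$.

By (5.2), the search fits inside the record whenever $C$ is small. Let $\chi$ be the indicator vector of $C$ if $C$ is small, and $0$ otherwise. Then $\chi$ can be read from $T$, and $\sigma^{(v)}=\sigma+\chi$.

Define a path $X_0,\dots,X_{3N}$, depending on $j$, $v$ and $(\sigma,\omega)$, with the three legs

$$\sigma\ \longrightarrow\ \Pi\sigma\ \longrightarrow\ \Pi\sigma+T\ \longrightarrow\ \Pi(\sigma+\chi)+T. \tag{5.3}$$

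Each leg has $N$ steps, which give the coordinates their new values one at a time, in a fixed order with $R$ last. Consecutive states thus differ in at most one spin. The weight function of our sampling distribution is

$$w(x)=\lambda(x)+\sum_{j=1}^D\sum_{v\in V}\sum_{\ell=0}^{3N}\mathbb P_j\big(\sigma\in G_j,\ X_\ell^{j,v}=x\big). \tag{5.4}$$

PROPOSITION 5.1. *A randomized polynomial time algorithm, given $x$, estimates $w(x)$ within a factor of 2 with probability at least $1-4^{-N}$.*

PROOF. The sum (5.4) has polynomially many nonnegative terms, and error probabilities can be reduced by taking medians. So it suffices to approximate one term. We first describe the event $\{X_\ell=x\}$.

- On the first leg, before $R$ is reached, $x|_R=\sigma|_R$. This determines $c(\sigma)$ and hence $\sigma$.
- On the rest of the first leg, the coordinates of $x$ outside $R$ give $\Pi\sigma$. Those in $R$ consist of zeros followed by coordinates of $\sigma$.
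- On the second leg, the coordinates outside $R$ again give $\Pi\sigma$. Those in $R$ consist of an initial segment of $T$ followed by zeros.
- On the third leg, $x|_R=T$. This gives $\chi$, and subtracting the part of $\Pi\chi$ already added gives $\Pi\sigma$.

In each case either the event is visibly empty, or it prescribes exactly the coset $\sigma+\mathcal C$, some coordinates of $\sigma$ in $R$, and an initial segment of $T$.

Split the event according to the at most $2^b$ completions of the last word of this segment. A consistent sequence of complete words says precisely that the edges of a certain tree $F$ containing $v$ are open, and that the edges of another set $F'$ are closed. By (4.3), the joint probability of this information and of $\sigma=y$ is

$$\frac1{Z^j}\,\mathbf 1\{y\text{ is constant on }F\}\prod_{e\in F}p_e\prod_{e\in F'}(1-p_e)\prod_{e=\{a,a'\}\in E\setminus(F\cup F')}e^{-K^j_e\mathbf 1\{y_a\ne y_{a'}\}}. \tag{5.5}$$

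We must sum (5.5) over the good $y$ in the given coset that have the prescribed coordinates. The factor $1/Z^j$ is approximated by (F2).

In case (b) of Lemma 5.1, the sum has at most one term, and we can find it. In case (a), all spins outside $U$ are prescribed. Split the sum according to the common sign on $F$. Each part is zero, or an explicit constant times the partition function of a model on a subset of $U$ to which (F3) applies. □

PROPOSITION 5.2. *The function $w$ satisfies (2.3) with $\Gamma=1700N^{21}B$.*

PROOF. Fix $g$, and write $\psi=|g-\lambda(g)|$ and $\mathcal W=\mathcal W(g)$. Joining two independent uniform configurations coordinate by coordinate gives

$$\lambda(\psi)\le2^{-N}\sum_{x\sim y}|g(x)-g(y)|\le\mathcal W. \tag{5.6}$$

For the path with indices $j$ and $v$, put

$$L(\sigma,\omega)=\sum_{\ell=1}^{3N}|g(X_\ell)-g(X_{\ell-1})|,\qquad\Lambda_{j,v}=\mathbb E_j[L;\ \sigma\in G_j].$$

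For an ordered pair of neighbors $x,y$, the sum of $\mathbb P_j(\sigma\in G_j,\ X_{\ell-1}=x,\ X_\ell=y)$ over $j,v,\ell$ is at most $w(x)$ and at most $w(y)$. Hence

$$\sum_{j,v}\Lambda_{j,v}\le2\mathcal W. \tag{5.7}$$

The record depends only on $\omega$, so (5.3) shows that $X_{3N}(\sigma,\omega)=X_{2N}(\sigma^{(v)},\omega)$. Since the two paths meet,

$$|\psi(\sigma)-\psi(\sigma^{(v)})|\le L(\sigma,\omega)+L(\sigma^{(v)},\omega).$$

We use this bound when $\sigma$ and $\sigma^{(v)}$ are both good. As the flip preserves $\mathbb P_j$, that event contributes at most $2\Lambda_{j,v}$ to the expectation of the left side.

If $x$ or $y$ is not good, then (5.1) gives

$$\mathbb P_j(\sigma=x,\ \sigma^{(v)}=y)\le\min\{\mu^j(x),\mu^j(y)\}\le4^{-N}.$$

Such pairs contribute at most $4^{-N}\sum_{x,y}(\psi(x)+\psi(y))=2\lambda(\psi)$. By (5.6), (5.7) and $D\le N^6$, we obtain

$$\sum_{j,v}\mathbb E_j|\psi(\sigma)-\psi(\sigma^{(v)})|\le(4+2ND)\,\mathcal W\le4N^7\mathcal W.$$

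Proposition 4.1 now gives $\mu^j(\psi)\le400N^{13}B\,\mathcal W$ for every $j$. Finally, $\psi(X_\ell)\le\psi(\sigma)+L$, and therefore

$$\sum_xw(x)\psi(x)\le\lambda(\psi)+(3N+1)\sum_{j,v}\big(\mu^j(\psi)+\Lambda_{j,v}\big)\le1700N^{21}B\,\mathcal W.\qquad\square$$

These two propositions yield the main result.

THEOREM 5.1. *There are an absolute constant $c$ and a randomized polynomial time algorithm with the following property. The input is an Ising model on $N\ge3$ sites with nonnegative rational couplings and fields, as in Section 4. The output is a deterministic polynomial time procedure for evaluating a function $\tilde w$ on $\Omega_N$. With probability at least $1-2^{-N}$, this function is positive, and the distribution $\nu$ proportional to it and the Metropolis chain for $\nu$ satisfy*

$$\mu_\beta\le192N^8\,\nu\quad\text{for every }\beta\ge0,\qquad\Delta\ge N^{-c}, \tag{5.8}$$

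*and*

$$s^\nu_{\mu_\beta}(f)\le N^c\,\sigma^2_{\mu_\beta}(f)\qquad\text{for every }\beta\ge0\text{ and every }f. \tag{5.9}$$

PROOF. Following Adleman (1978), draw the random bits for Proposition 5.1 once, and use the same bits for every $x$. This defines a deterministic function $\tilde w$. By a union bound, with probability at least $1-2^{-N}$ we have $w/2\le\tilde w\le2w$ everywhere. Assume that this holds.

The terms with $\ell=0$ in (5.4), together with (5.1), show that $\mu^j\le w$ for every $j$. Also

$$\sum_xw(x)\le1+ND(3N+1)\le4N^8.$$

Hence $\nu\ge w/(16N^8)$, and (4.2) gives the first part of (5.8). Propositions 2.2 and 5.2, with (5.2), give

$$\Delta^{-1}\le32\cdot1700^2\,N^{44}(2N+4)^{4/\varepsilon}.$$

Since $\varepsilon$ is absolute, the second part of (5.8) holds for a large absolute $c$. After increasing $c$, (5.9) follows from (2.1). □

REMARK. Since $\nu(x)\ge2^{-N}/(16N^8)$, the lazy version of the chain also mixes in polynomial time from every initial state.

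If the graph on $V$ is bipartite, as for a box in $\mathbb Z^d$, the construction simplifies. One can take $U$ to be the larger side and $\varepsilon=1/2$. No code is needed, and the sums of (5.5) factor over the sites of $U$ once the sign on $F$ is fixed. Only the constants $Z^j$ then have to be estimated.

## APPENDIX

We prove (4.4). Let $\phi$ be the random cluster distribution on $E$ with arbitrary parameters $p_e\in(0,1)$, and put $t_e=p_e/(2-p_e)$. Given the other edges, $e$ is open with probability $a_e(\omega)$. This equals $p_e$ if the endpoints of $e$ are otherwise connected, and $t_e$ if they are not.

Consider the continuous time chain that resamples each edge at rate 1. With $\nabla_eF(\omega)=F(\omega\cup e)-F(\omega)$, its Dirichlet form is

$$\mathcal E_\phi(F,G)=\sum_e\phi\big(a_e\,\nabla_eF\,\nabla_eG\big).$$

The first lemma is a version of the theorem of Guo and Jerrum (2018). Its proof uses the paths of Jerrum and Sinclair (1993) and Collevecchio, Garoni, Hyndman and Tokarev (2016), and the coupling of Grimmett and Janson (2009). We include it because we need a bound that is uniform over unequal parameters.

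LEMMA A.1. *For every $F$, $\sigma^2_\phi(F)\le3mN\,\mathcal E_\phi(F,F)$.*

PROOF. For $\eta\subset E$, let $\partial\eta$ be its set of vertices of odd degree, and let $t^\eta=\prod_{e\in\eta}t_e$. Call $\eta$ *even* if $\partial\eta=\varnothing$, and let $z$ be the sum of $t^\eta$ over even $\eta$. Let $\xi$ contain each edge $e$ independently with probability $t_e$.

For a vertex set $S$, the number of $\eta\subset\omega$ with $\partial\eta=S$ is either $0$ or $2^{|\omega|-N-1+k(\omega)}$. It is the latter when $S=\varnothing$. For each such $\eta$ we have $t^\eta\,\mathbb P(\eta\cup\xi=\omega)=t^\omega\prod_{e\notin\omega}(1-t_e)$. Since $2t_e/(1-t_e)=p_e/(1-p_e)$, it follows that

$$\frac1z\sum_{\partial\eta=S}t^\eta\,\mathbb P(\eta\cup\xi=\omega)\le\phi(\omega), \tag{A.1}$$

with equality for $S=\varnothing$. Summing over $\omega$ gives $\sum_{\partial\eta=S}t^\eta\le z$.

Let $\eta$ be a random even set with law $t^\eta/z$, independent of $\xi$, so that $\eta\cup\xi$ has law $\phi$. Put

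$$\bar F(\zeta)=\mathbb EF(\zeta\cup\xi),\qquad\mathcal E_0=\sum_et_e\,\phi\big((\nabla_eF)^2\big)\le\mathcal E_\phi(F,F).$$

By the Efron–Stein inequality for $\xi$, the mean conditional variance of $F(\eta\cup\xi)$ given $\eta$ is at most $\mathcal E_0$. It remains to bound the variance of $\bar F(\eta)$.

For each even set, fix an ordering of its edges by splitting it into cycles and traversing them in turn. Join two even sets $\eta,\eta'$ by switching the edges of $\eta\triangle\eta'$ in this order. There are at most $m$ steps. Each step joins some $\zeta$ and $\zeta\cup e$, where $e=\{u,v\}\notin\zeta$. If $a$ is the starting vertex of the current cycle, then $\partial\zeta$ is $\{a\}\triangle\{u\}$ or $\{a\}\triangle\{v\}$. So for a given $e$ there are at most $2(N+1)$ possibilities for $\partial\zeta$.

Given such a step, put $\zeta'=\eta\triangle\eta'\triangle(\zeta\cup e)$. Then $t^\eta t^{\eta'}=t_et^\zeta t^{\zeta'}$ and $\partial\zeta'=\partial(\zeta\cup e)$. The set $\zeta'$ determines $\eta\triangle\eta'$, and together with the direction of the step it determines $(\eta,\eta')$. Hence the pairs using this step have total weight at most $2t_et^\zeta z$. By the Cauchy–Schwarz inequality,

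$$\operatorname{Var}\bar F(\eta)=\frac1{2z^2}\sum_{\eta,\eta'\text{ even}}t^\eta t^{\eta'}\big(\bar F(\eta)-\bar F(\eta')\big)^2\le\frac mz\sum_et_e\sum_\zeta t^\zeta\big(\nabla_e\bar F(\zeta)\big)^2,$$

where $\partial\zeta$ is restricted as above. Jensen's inequality gives $(\nabla_e\bar F(\zeta))^2\le\mathbb E(\nabla_eF(\zeta\cup\xi))^2$. So by (A.1) the right side is at most $2m(N+1)\mathcal E_0$. Finally, $1+2m(N+1)\le3mN$ for $N\ge3$. □

The second lemma is a one-sided inequality. Related inequalities are the directed Poincaré inequality on the cube used by Fei and Ferreira Pinto (2025), and the bound of Feng, Guo and Zhang (2026) on the covariance of an increasing function with the number of open edges. Here $\Psi$ need not be monotone.

LEMMA A.2. *If $r$ is increasing with values in $[0,3]$, then for every $\Psi$,*

$$\operatorname{Cov}_\phi(\Psi,r)\le48m^2N\sum_e\phi\big((\nabla_e\Psi)_+\big).$$

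PROOF. Let $P_t$ be the semigroup of the chain. We first bound its mixing time. By time $\log(8m)$, every edge has been resampled with probability at least $7/8$.

The two possible values of $a_e$ are within a factor of 2 of each other, and so are those of $1-a_e$. Condition on resampling times that include every edge. The probability of then being at $\omega$ is at most the product, over $e$, of the larger conditional probability of the state of $e$ in $\omega$. On the other hand, $\phi(\omega)$ is at least the product of the smaller ones. So the conditional law is at most $2^m\phi$.

By Lemma A.1, after a further time $6m^2N$ this law is within $\frac12\,2^{m/2}e^{-2m}\le\frac18$ of $\phi$ in total variation. Thus at time $t_*=8m^2N$ the laws from any two starting points are within $1/2$ of each other. It follows that

$$\max P_tr-\min P_tr\le3\cdot2^{-\lfloor t/t_*\rfloor}.$$

Now define $G=\int_0^\infty(P_tr-\phi(r))\,dt$. Since each $a_e$ is increasing, the chain is monotone, so $P_tr$ is increasing for every $t$. Therefore

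$$0\le\nabla_eG\le6t_*=48m^2N.$$

The generator maps $G$ to $\phi(r)-r$, and so

$$\operatorname{Cov}_\phi(\Psi,r)=\mathcal E_\phi(\Psi,G)=\sum_e\phi\big(a_e\,\nabla_e\Psi\,\nabla_eG\big).$$

Discard the negative terms and use $a_e\le1$. □
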